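# Generic strong convergence of K-mapping iterates for strictly feasible systems of half-spaces, balls and hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The K-mapping of an infinite family of nonexpansive mappings depends on a summable sequence of parameters. We ask whether these parameters can be chosen so that its iterates converge strongly, with no viscosity term. We prove that they can for projections onto half-spaces, balls and hyperplanes in a Hilbert space, provided that some common point is interior to each half-space and each ball. The intersection itself may have empty interior. The parameter sequences that work for every starting point form a dense $G_\delta$ set. For a given starting point, the limit can be placed arbitrarily close to its nearest solution. We also show that the exceptional sequences can be dense, and that every sequence can fail once intersections of two half-spaces are admitted.

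**Keywords:** K-mapping, metric projection, strong convergence, convex feasibility problem, Baire category

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(T)$ is the fixed point set of a mapping $T$. We equip
$$\Lambda=\{\lambda\in\ell_1: 0<\lambda_i<1\text{ for all }i\}$$
with the $\ell_1$ metric. It is a $G_\delta$ subset of $\ell_1$, and hence a Baire space.

In 2011, Kangtunyakarn [1] associated with $\lambda\in\Lambda$ and nonexpansive mappings $T_1,T_2,\dots$ having a common fixed point the *K-mapping*
$$K_\lambda x=\lim_{i\to\infty}K_{\lambda,i}x,\qquad K_{\lambda,0}=I,\quad K_{\lambda,i}=\big((1-\lambda_i)I+\lambda_iT_i\big)K_{\lambda,i-1}. \tag{1.1}$$
It is shown there that $F(K_\lambda)=\bigcap_iF(T_i)$, and that a viscosity scheme built on (1.1) converges strongly. Neither conclusion depends on the choice of $\lambda$.

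This leaves infinitely many parameters unused. Can they do the work of the viscosity term? In other words, is there a $\lambda$ for which
$$x_{m+1}=K_\lambda x_m \tag{1.2}$$
converges strongly from every starting point? We study this question for $T_i=P_{C_i}$, where the $C_i$ are closed convex sets with $\mathfrak F=\bigcap_iC_i\ne\emptyset$.

Weak convergence of (1.2) follows from Opial's theorem [2]. The usual strong convergence theorems for projection methods assume that $\mathfrak F$ has an interior point, or that the sets have a regularity, compactness, uniform convexity or symmetry property [3–6]. See [7] for recent work with infinitely many operators.

Some assumption is necessary. In 1975, Genel and Lindenstrauss [8] found an averaged mapping whose iterates converge only weakly. In 2004, Hundal [9] obtained the same behaviour with two projections; see also [10, 11].

Category methods have given convergence after a generic perturbation of the mappings [12], and for a generic order of projections onto finitely many subspaces [13]. Here the mappings and their order are fixed, and only $\lambda$ varies. Our hypothesis is the following.

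**(S)** *Each $C_i$ is a closed half-space, a closed ball of positive radius or a closed hyperplane, and some $q\in\mathfrak F$ is an interior point of every $C_i$ that is not a hyperplane.*

No uniformity in $i$ is required. For example, (S) holds for the problem of finding a nonnegative solution of countably many continuous linear equations in $\ell_2$, as soon as one solution has all coordinates positive.

In this article, we prove that under (S) the answer is affirmative for a dense $G_\delta$ set of parameters (Theorem 3.1). This cannot follow from a criterion that is insensitive to $\lambda$, because the exceptional set can be dense (Theorem 3.2). For intersections of two half-spaces, the answer can be negative for every $\lambda$ (Theorem 3.3).

The main idea is to let Brouwer's theorem select the parameters so that a late iterate nearly satisfies the optimality conditions of a nearest point problem.

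## 2 Preliminaries

We begin with two known facts and then prepare the tools for Section 3.

**Lemma 2.1.** (see [14]) *A point $u\in C$ equals $P_Cv$ if and only if $\langle v-u,w-u\rangle\le0$ for all $w\in C$. If $F_N=C_1\cap\dots\cap C_N$, then $P_{F_N}v\to P_{\mathfrak F}v$ strongly for every $v\in H$.*

Since projections are nonexpansive, this convergence is uniform on compact sets.

**Lemma 2.2.** (see [2]) *Let $T:H\to H$ be nonexpansive, with $F(T)\neq\emptyset$ and $T^{m+1}x-T^mx\to0$ for all $x$. Then each orbit $\{T^mx\}$ converges weakly to a fixed point.*

We shall also use (1.1) for parameters in $\Lambda_0=\{\lambda\in\ell_1:0\le\lambda_i<1\text{ for all }i\}$. The first assertion of the next lemma is essentially [1, Lemmas 2.11 and 2.13].

**Lemma 2.3.** *For $\lambda\in\Lambda_0$, the mapping $K_\lambda$ is well defined and nonexpansive, and $F(K_\lambda)=\bigcap_{\lambda_i>0}C_i$. For $\mu\in\Lambda_0$, $x\in H$, $z\in\mathfrak F$ and $m\ge0$,*
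$$\|K_\lambda^mx-K_\mu^mx\|\le m\|\lambda-\mu\|_1\|x-z\|, \tag{2.1}$$
$$\|K_\lambda^{m+1}x-K_\lambda^mx\|^2\le\frac{\|\lambda\|_1}{m+1}\|x-z\|^2. \tag{2.2}$$

*Proof.* Put $v_i=K_{\lambda,i}x$ and $d_i=\operatorname{dist}(v_{i-1},C_i)$. Then $\|v_i-v_{i-1}\|=\lambda_id_i$, and Lemma 2.1 gives
$$\|v_i-z\|^2\le\|v_{i-1}-z\|^2-\lambda_id_i^2. \tag{2.3}$$
Thus $d_i\le\|x-z\|$, so $\{v_i\}$ converges. As a pointwise limit of nonexpansive mappings, $K_\lambda$ is nonexpansive. By (2.3), $K_\lambda x=x$ holds exactly when every $\lambda_id_i$ vanishes, which identifies $F(K_\lambda)$.

Next,
$$\|K_{\lambda,i}x-K_{\mu,i}x\|\le\|K_{\lambda,i-1}x-K_{\mu,i-1}x\|+|\lambda_i-\mu_i|d_i.$$
This proves (2.1) for $m=1$, and induction gives the general case.

Finally, the Cauchy–Schwarz inequality and (2.3) yield
$$\|K_\lambda x-x\|^2\le\|\lambda\|_1\big(\|x-z\|^2-\|K_\lambda x-z\|^2\big).$$
Sum this along the orbit. Since $\|K_\lambda^{m+1}x-K_\lambda^mx\|$ is nonincreasing in $m$, we obtain (2.2). ∎

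In particular, for $\lambda\in\Lambda$ every orbit of $K_\lambda$ converges weakly to a point of $\mathfrak F$.

Under (S), let $J$ be the set of indices of the half-spaces and balls. Write $C_i=\{g_i\le0\}$ for $i\in J$ and $C_i=\{g_i=0\}$ otherwise, where
$$g_i(w)=\tfrac12\kappa_i\|w\|^2+\langle a_i,w\rangle-b_i,\qquad\nabla g_i(w)=\kappa_iw+a_i.$$
For a half-space or hyperplane we take $\kappa_i=0$ and $\|a_i\|=1$. For a ball we take $\kappa_i=1$, with centre $-a_i$. Note that $g_i(q)<0$ for $i\in J$.

The next lemma attaches multipliers to an orbit, in the manner of Hildreth's dual method [15].

**Lemma 2.4.** *Assume (S). Let $\lambda\in\Lambda_0$ satisfy $\lambda_i=0$ for $i>N$, and let $u=K_\lambda^mx$. There are real numbers $y_1,\dots,y_N$, with $y_i=0$ whenever $\lambda_i=0$, such that*
$$x-u=\sum_{i=1}^Ny_i\nabla g_i(u),\qquad 0\le y_i\le Y_i:=\frac{\|x-q\|^2}{2|g_i(q)|}\quad(i\in J,\ i\le N). \tag{2.4}$$

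*Proof.* The point $u$ is reached from $x$ by finitely many steps $v^+=(1-\lambda_i)v+\lambda_iP_{C_i}v$. For such a step, put $d=\operatorname{dist}(v,C_i)$ and
$$t=\begin{cases}\lambda_id&\text{for a half-space},\\ \lambda_ig_i(v)&\text{for a hyperplane},\\ \lambda_id/(R+(1-\lambda_i)d)&\text{for a ball of radius }R.\end{cases}$$
In each case
$$v-v^+=t\nabla g_i(v^+),\qquad tg_i(v^+)\ge0. \tag{2.5}$$
Moreover, $t\ge0$ if $i\in J$, and $t=0$ if $\lambda_i=0$.

We claim that at each current point $v$ there are multipliers for which
$$L(w):=\tfrac12\|w-x\|^2+\sum_jy_jg_j(w)=\tfrac s2\|w-v\|^2+c\qquad(w\in H),$$
with $s\ge1$ and $c\ge0$. Initially, take $y=0$. At a step with index $i$, increase $y_i$ by $st$. The new function is $s\psi+c$, where $\psi(w)=\frac12\|w-v\|^2+tg_i(w)$. By (2.5),
$$\psi(w)=\tfrac12(1+t\kappa_i)\|w-v^+\|^2+\psi(v^+),\qquad\psi(v^+)\ge0.$$
This proves the claim. At the final point, $\nabla L(u)=0$ and $L(q)\ge0$ give (2.4). ∎

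Our counterexamples use successive quarter turns, a device familiar from [8, 9].

**Lemma 2.5.** *In $\ell_2$ there are points $p_0,p_1,\dots$, unit vectors $\xi_1,\xi_2,\dots$ and $\rho>0$ such that:*

(i) *$\rho\le\|p_k\|\le1$ and $p_k\rightharpoonup0$;*

(ii) *$p_{k-1}=p_k+d_k\xi_k$ with $0<d_k\le1$, and $\langle\xi_k,p_k\rangle=0$;*

(iii) *$\langle\xi_j,p_k\rangle\le0$ for $j\le k$;*

(iv) *some $q$ with negative coordinates satisfies $\langle\xi_k,q\rangle<0$ for all $k$.*

*Proof.* Let $\{e_j\}$ be the standard basis and $\alpha_j=\pi/2^{j+1}$. Number the pairs $(j,l)$ with $j\ge1$ and $1\le l\le2^j$ lexicographically. Put $p_0=e_1$ and, if the $k$th pair is $(j,l)$,
$$p_k=\|p_{k-1}\|\cos\alpha_j\,\big(\cos(l\alpha_j)e_j+\sin(l\alpha_j)e_{j+1}\big),\qquad \xi_k=\sin(l\alpha_j)e_j-\cos(l\alpha_j)e_{j+1}.$$
Since $\sum_j2^j\alpha_j^2<\infty$, (i) holds with $\rho=\prod_j(\cos\alpha_j)^{2^j}$. Property (ii) holds with $d_k=\|p_{k-1}\|\sin\alpha_j$.

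Within one quarter turn, (iii) reduces to $\sin((l-l')\alpha_j)\le0$ for $l\le l'$. Points of later turns have zero $j$th coordinate and nonnegative $(j+1)$st coordinate, so (iii) holds for them too.

For (iv), take $q=-\sum_j\gamma_je_j$ with $\gamma_1=1$ and $\gamma_{j+1}=\frac12\gamma_j\sin\alpha_j$. ∎

**Lemma 2.6.** *Let $K:H\to H$ be nonexpansive, and let $X_k\rightharpoonup0$ with $\|X_k\|\ge\rho>0$. Suppose that there are integers $m_k\ge0$ with*
$$\sum_{k\ge k_0}\|K^{m_k}X_{k-1}-X_k\|<\infty.$$
*Then, for all large $n$, the orbit of $X_n$ does not converge strongly.*

*Proof.* Take $n\ge k_0$ such that the terms with $k>n$ sum to less than $\rho/3$. By nonexpansiveness, each $X_k$ with $k>n$ is within $\rho/3$ of a point $w_k$ of the orbit of $X_n$. If that orbit converged strongly, a subsequence of $\{w_k\}$ would converge strongly to some $w$. Then $\|w\|\ge2\rho/3$, whereas $X_k\rightharpoonup0$ gives $\|w\|\le\rho/3$. ∎

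## 3 Main result

Let $\Lambda^*$ denote the set of $\lambda\in\Lambda$ such that $\{K_\lambda^mx\}$ converges strongly to a point of $\mathfrak F$ for every $x\in H$.

**Theorem 3.1.** *Let $C_1,C_2,\dots$ be subsets of a real Hilbert space satisfying (S), and let $K_\lambda$ be the K-mapping generated by their projections. Then:*

(i) *$\Lambda^*$ is a dense $G_\delta$ subset of $\Lambda$;*

(ii) *for every $x\in H$ and $\varepsilon>0$ there is $\lambda\in\Lambda^*$ with $\|\lim_mK_\lambda^mx-P_{\mathfrak F}x\|<\varepsilon$.*

*Proof.* The proof has five steps. In the first three we fix $x\in H$, integers $N>n\ge0$, and numbers $\lambda_1,\dots,\lambda_n,\tau\in(0,1)$. Put
$$A=J\cap\{1,\dots,n\},\qquad E=J\cap\{n+1,\dots,N\}.$$
For $\theta\in[0,\tau]^E$, define $\lambda(\theta)\in\Lambda_0$ by
$$\lambda(\theta)_i=\begin{cases}\lambda_i&i\le n,\\ \theta_i&i\in E,\\ \tau&n<i\le N,\ i\notin J,\\ 0&i>N.\end{cases}$$

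**Step 1.** For each $m$ there is $\theta^m\in[0,\tau]^E$ such that $u_m=K^m_{\lambda(\theta^m)}x$ satisfies
$$g_i(u_m)<0\ \Rightarrow\ \theta_i^m=0,\qquad g_i(u_m)>0\ \Rightarrow\ \theta_i^m=\tau\qquad(i\in E). \tag{3.1}$$

We use the standard reduction of a variational inequality to Brouwer's theorem (see [16]). By (2.1), the mapping with coordinates
$$\theta\longmapsto\min\Big\{\tau,\max\big\{0,\ \theta_i+g_i(K^m_{\lambda(\theta)}x)\big\}\Big\},\qquad i\in E,$$
is a continuous self-mapping of the cube. Any of its fixed points satisfies (3.1).

**Step 2.** A subsequence of $\{u_m\}$ converges strongly to a point $u\in F_N$.

The points $u_m$ lie in the span of $x,a_1,\dots,a_N$, and $\|u_m-q\|\le\|x-q\|$. Let $y_i^m$ be their multipliers from Lemma 2.4. Along a subsequence,
$$u_m\to u,\qquad\theta^m\to\theta,\qquad y_i^m\to y_i\in[0,Y_i]\quad(i\in A\cup E).$$
By (2.1) and (2.2),
$$\|K_{\lambda(\theta)}u_m-u_m\|\le\Big(\|\theta-\theta^m\|_1+\sqrt{N/(m+1)}\Big)\|x-q\|\to0.$$
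Hence $u\in F(K_{\lambda(\theta)})$, so $u\in C_i$ whenever $\lambda(\theta)_i>0$. This covers all $i\le N$ outside $E$.

Suppose that $g_i(u)>0$ for some $i\in E$. Then (3.1) gives $\theta_i=\tau>0$, and so $u\in C_i$, a contradiction. Thus $u\in F_N$.

**Step 3.** We have $u=P_{F_N}v$ for some $v$ in the compact set
$$Z=\left\{\frac{x-\sum_{i\in A}t_ia_i}{1+\sum_{i\in A}t_i\kappa_i}:\ 0\le t_i\le Y_i\right\},$$
which does not depend on $N$ or $\tau$.

Passing to the limit in (2.4) gives
$$x-u-\sum_{i\in A}y_i\nabla g_i(u)=\sum_{i\in E}y_i\nabla g_i(u)+h, \tag{3.2}$$
where $h$ belongs to the finite-dimensional span of $\{a_i:i\le N,\ i\notin J\}$.

Let $w\in F_N$. Both $u$ and $w$ lie on the hyperplanes in question, so $\langle h,w-u\rangle=0$.

If $i\in E$ and $y_i>0$, then eventually $y_i^m>0$, and therefore $\theta_i^m>0$. By (3.1), $g_i(u_m)\ge0$. Hence $g_i(u)=0$, and convexity gives
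$$\langle\nabla g_i(u),w-u\rangle\le g_i(w)-g_i(u)\le0.$$

The left side of (3.2) equals $(1+\sum_{i\in A}y_i\kappa_i)(v-u)$, where $v\in Z$ corresponds to $t_i=y_i$. Consequently $\langle v-u,w-u\rangle\le0$ for all $w\in F_N$, and Lemma 2.1 applies.

**Step 4.** For every $x\in H$ and $\varepsilon>0$, the set
$$U(x,\varepsilon)=\{\lambda\in\Lambda:\operatorname{dist}(K_\lambda^mx,\mathfrak F)<\varepsilon\text{ for some }m\}$$
is open and dense in $\Lambda$.

Openness follows from (2.1). To prove density, let $\lambda\in\Lambda$ and $\eta>0$. Choose $n$ with $\sum_{i>n}\lambda_i<\eta$; this determines $Z$. By Lemma 2.1, choose $N>n$ with
$$\sup_{v\in Z}\|P_{F_N}v-P_{\mathfrak F}v\|<\varepsilon,$$
and then $\tau\in(0,1)$ with $N\tau<\eta$. Steps 1–3 provide $m$ and $v\in Z$ such that
$$\|K^m_{\lambda(\theta^m)}x-P_{\mathfrak F}v\|<\varepsilon,\qquad\|\lambda(\theta^m)-\lambda\|_1<2\eta. \tag{3.3}$$
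By (2.1), both inequalities persist when the zero entries of $\lambda(\theta^m)$ are replaced by positive numbers with sufficiently small sum. This proves density.

**Step 5.** We deduce (i) and (ii).

Let $H_1$ be the closed span of all the $a_i$, together with one unit vector orthogonal to them if such a vector exists. Every point of $H$ can be carried into $H_1$ by an orthogonal transformation fixing every $a_i$. Such a transformation preserves each $C_i$ and commutes with $K_\lambda$. It therefore suffices to consider starting points in the separable space $H_1$.

Let $D$ be a countable dense subset of $H_1$. We claim that
$$\Lambda^*=\bigcap_{x\in D}\bigcap_{k\ge1}U(x,1/k).$$
The inclusion $\subset$ is clear. Let $\lambda$ belong to the right side, and let $x\in H_1$ and $\varepsilon>0$. By nonexpansiveness there are $m$ and $z\in\mathfrak F$ with $\|K_\lambda^mx-z\|<\varepsilon$. Since $K_\lambda z=z$, all later iterates satisfy the same inequality. Thus the orbit is Cauchy and its limit lies in $\mathfrak F$. The claim and Baire's theorem give (i).

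For (ii), take $n=0$, so that $Z=\{x\}$. The argument for the first inequality in (3.3) shows that the open set
$$\{\lambda\in\Lambda:\|K_\lambda^mx-P_{\mathfrak F}x\|<\varepsilon\text{ for some }m\}$$
is nonempty. By (i), it meets $\Lambda^*$. Since $\|K_\lambda^mx-P_{\mathfrak F}x\|$ is nonincreasing in $m$, (ii) follows. ∎

The next theorem shows that the choice of parameters matters, and that it must depend on the sets.

**Theorem 3.2.** *There are closed half-spaces of $\ell_2$ satisfying (S) for which $\lambda\notin\Lambda^*$ whenever $\lambda_{k+1}\le4^{-k}\lambda_k$ for all large $k$. For these half-spaces, $\Lambda\setminus\Lambda^*$ is dense. Moreover, every $\lambda\in\Lambda$ lies outside $\Lambda^*$ for some sequence of half-spaces of $\ell_2$ satisfying (S).*

*Proof.* With the notation of Lemma 2.5, let $C_k=\{u:\langle\xi_k,u\rangle\le0\}$. Then (S) holds and $0\in\mathfrak F$. The segment $[p_{k-1},p_k]$ lies in $C_j$ for every $j<k$, so
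$$K_{\lambda,k}^mp_{k-1}=p_k+(1-\lambda_k)^md_k\xi_k.$$
For large $k$ we have $\sum_{i>k}\lambda_i\le2\cdot4^{-k}\lambda_k$. Taking $m_k=\lceil k/\lambda_k\rceil$ and using (2.1), we obtain
$$\|K_\lambda^{m_k}p_{k-1}-p_k\|\le e^{-k}+2(k+1)4^{-k}.$$
By Lemma 2.6, the orbit of some $p_n$ does not converge strongly. The condition on $\lambda$ leaves any finite number of entries free, so these sequences are dense.

Now let $\lambda\in\Lambda$ be arbitrary. Choose $i_1<i_2<\cdots$ with $\lambda_{i_{k+1}}\le4^{-k}\lambda_{i_k}$. Put the $k$th half-space above in position $i_k$, and put $\{u:\langle e_1,u\rangle\le1\}$ in every other position. Condition (S) still holds. The unit ball is invariant and the added factors are the identity on it, so the first part applies. ∎

Theorem 3.1 fails as soon as one parameter has to serve two linear inequalities.

**Theorem 3.3.** *There is a countable family of subsets of $\ell_2\oplus\ell_2$, each an intersection of at most two closed half-spaces and each having $0$ as an interior point, such that $\Lambda^*=\emptyset$ for every enumeration of the family.*

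*Proof.* Write points as $(u,z)$, keep the notation of Lemma 2.5, and put $\varepsilon_k=2^{-k^2}$ and $\delta_k=\varepsilon_{k+1}/\varepsilon_k$. For $j,l\ge1$, define
$$W_{0,l}=\{z_1\le1/l\},\qquad W_{j,l}=\{\varepsilon_j\langle\xi_j,u\rangle\le z_j+1/l\}\cap\{z_{j+1}\le z_j+1/l\}.$$
Each set has $0$ in its interior. Every point of their intersection $\mathfrak F$ satisfies
$$\varepsilon_k\langle\xi_k,u\rangle\le z_k\le\dots\le z_1\le0\qquad(k\ge1). \tag{3.4}$$

Fix an enumeration and $\lambda\in\Lambda$. Let $k$ be large enough that $\varepsilon_k^2\|\lambda\|_1\le1/2$, and consider the closed convex set
$$D_k=\{(p_k+h\xi_k,z):0\le h\le d_k,\ \ 0\le z_j\le\varepsilon_k\ (j\le k),\ \ z_j=\varepsilon_j\ (j>k)\}.$$
On $D_k$ we have $h=\langle\xi_k,u\rangle$, $\|u\|\le1$, and $\langle\xi_j,u\rangle\le0$ for $j<k$.

**Step 1.** If $X\in D_k$ has $h\ge2\delta_k$, then every $P_{W_{j,l}}X$ lies in $D_k$, and its value of $h$ is at least $(1-\varepsilon_k^2)h$.

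For $j>k$, the point $X$ already belongs to $W_{j,l}$. For $j=0$, the projection only replaces $z_1$ by $\min\{z_1,1/l\}$.

For $1\le j<k$, project onto the second half-space of $W_{j,l}$. This changes only $z_j$ and $z_{j+1}$, and keeps both between their old values. The result satisfies the first inequality, because $\langle\xi_j,u\rangle\le0$. Hence it is $P_{W_{j,l}}X$.

For $j=k$, project onto the first half-space. This changes only $h$ and $z_k$:
$$h^+=h-\varepsilon_k\mu,\qquad z_k^+=z_k+\mu,\qquad\mu=\frac{\max\{0,\varepsilon_kh-z_k-1/l\}}{1+\varepsilon_k^2}.$$
We have $h\ge h^+\ge(1-\varepsilon_k^2)h\ge h/2$ and $0\le z_k^+\le\varepsilon_k$. Moreover,
$$z_k^++1/l\ge\varepsilon_kh^+\ge\varepsilon_{k+1}=z_{k+1}.$$
So the second inequality holds too, and this point is $P_{W_{k,l}}X$.

**Step 2.** If $X\in D_k$ has $h\ge4\delta_k$, then $K_\lambda X\in D_k$.

Indeed, $\prod_i(1-\lambda_i\varepsilon_k^2)\ge1/2$. By Step 1, convexity and induction, each $K_{\lambda,i}X$ lies in $D_k$, and its value of $h$ is at least half that of $X$. Now let $i\to\infty$.

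**Step 3.** Some orbit does not converge strongly.

Put $X_k=(p_k,\sum_{j>k+1}\varepsilon_je_j)$, so that $X_{k-1}\in D_k$. The orbit of $X_{k-1}$ converges weakly to a point of $\mathfrak F$. By (3.4), there is a first time $m_k\ge0$ at which it satisfies $\langle\xi_k,u\rangle<4\delta_k$. By Step 2, it is still in $D_k$ at that time. Therefore
$$\|K_\lambda^{m_k}X_{k-1}-X_k\|\le4\delta_k+\sqrt{k+1}\,\varepsilon_k.$$
These bounds are summable, $X_k\rightharpoonup0$ and $\|X_k\|\ge\rho$. Lemma 2.6 completes the proof. ∎

Because the family is infinite, strict feasibility can always be arranged by rewriting the constraints. This gives two applications of Theorem 3.1.

**Corollary 3.4.** *Let $\langle a_i,x\rangle\le b_i$, with $a_i\ne0$, be any consistent countable system in $H$. Enumerate the half-spaces $\{x:\langle a_i,x\rangle\le b_i+1/l\}$, $l\ge1$, in any order. For a dense $G_\delta$ set of $\lambda\in\Lambda$, every orbit of the K-mapping generated by their projections converges strongly to a solution of the original system.*

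*Proof.* The intersection is the original solution set, and each solution is interior to all the new half-spaces. ∎

The second application concerns the problem treated in [1]. It uses the half-spaces of the hybrid method [17], but fixes them in advance.

**Corollary 3.5.** *Let $H$ be separable, with a dense sequence $\{w_k\}$. Let $T_i:H\to H$, $i\ge1$, be nonexpansive. For $1\le j\le N$, let $M_j$ be maximal monotone and let $B_j:H\to H$ be $\delta_j$-inverse strongly monotone. Put $G_j=(I+\eta M_j)^{-1}(I-\eta B_j)$, where $0<\eta<2\min_j\delta_j$. Suppose that*
$$\mathfrak F=\bigcap_{i\ge1}F(T_i)\cap\bigcap_{j=1}^N(B_j+M_j)^{-1}(0)$$
*is neither empty nor all of $H$. Enumerate the half-spaces*
$$\{u:\|Rw_k-u\|^2\le\|w_k-u\|^2+1/l\},\qquad k,l\ge1,$$
*where $R$ is one of the $T_i$ or $G_j$ and $Rw_k\ne w_k$. For a dense $G_\delta$ set of $\lambda\in\Lambda$, every orbit of the K-mapping generated by their projections converges strongly to a point of $\mathfrak F$.*

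*Proof.* Each $G_j$ is nonexpansive, with fixed point set $(B_j+M_j)^{-1}(0)$; see [1, Lemmas 2.8 and 2.9, and (3.3)]. Thus every point of $\mathfrak F$ is interior to all these half-spaces.

Conversely, a point $u$ in all of them satisfies $\|Rw_k-u\|\le\|w_k-u\|$ for every $R$ and $k$. Density gives $Ru=u$. Hence the intersection is $\mathfrak F$, and Theorem 3.1 applies. ∎

**Remark 3.6.** Theorem 3.1 gives neither a formula for the good parameters nor a rate of convergence. Strict feasibility enters its proof only through the multiplier bounds in (2.4). We do not know whether part (i) holds for an arbitrary consistent sequence of half-spaces without the rewriting in Corollary 3.4.
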